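\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\Reg}{\mathit{Regret}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Online Optimization Problems with Strongly Convex Functional Constraints and Bounded Non-Lipschitz Losses: Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Constrained Online Optimization with Non-Lipschitz Losses}
\institute{}
\maketitle

\begin{abstract}
Optimal dimension-free regret bounds usually rest on a Lipschitz condition for the losses, classical or relative. We show that curvature of the functional constraint can take the place of this condition. Let the constraint be Lipschitz continuous, strongly convex and strictly feasible, and let the convex losses be merely bounded on the feasible set. Then Mirror Descent with a negative switching threshold has regret $O(\sqrt{T\ln T})$ in every dimension. It plays only feasible points and makes $O(\sqrt{T\ln T})$ non-productive steps, whatever the sign of the regret. The logarithm is necessary. In the high-dimensional Euclidean setup, under mild restrictions on the parameters, we determine the minimax regret up to an absolute constant as a function of the curvature of the constraint and of the losses. For the maximum of $m$ smooth constraints, with all other parameters fixed, the minimax regret is $\Theta(\sqrt{T\ln(1+\min\{m,T\})})$ for convex losses and $\Theta(\min\{(mT)^{1/3},\sqrt T\})$ for strongly convex losses.

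\keywords{Online Optimization \and Functional Constraints \and Non-Lipschitz Losses \and Strong Convexity \and Mirror Descent \and Lower Bounds.}
\end{abstract}

\section*{Introduction}

Gradient-type methods suit large online problems because their guarantees do not depend on the dimension. These guarantees involve a bound on the subgradients of the losses. For roots, entropies and logarithms no such bound exists, since the subgradients blow up at the boundary of the feasible set. We ask what remains of the theory when this bound is removed altogether.

Let $Q\subset\mathbb{R}^n$ be a compact convex set, let $g:Q\to\mathbb{R}$ be convex, and put $K=\{x\in Q: g(x)\le0\}$. In round $t=1,\dots,T$ a method chooses $x_t\in K$ and then receives a subgradient $\nabla f_t(x_t)$ of a convex loss $f_t$, which need not be defined outside $K$. The quality of the method is measured by
\[
\Reg_T:=\sum_{t=1}^T f_t(x_t)-\inf_{u\in K}\sum_{t=1}^T f_t(u).
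\]

For Lipschitz losses the regret is $O(\sqrt T)$ \cite{Zinkevich}, and it is $O(\ln T)$ under strong convexity \cite{HAK}. The rates in between were found in \cite{BHR}; see \cite{ABRT,CPT} for lower bounds. Functional constraints were treated in \cite{Titov} by Polyak's scheme \cite{Polyak}, which switches between productive steps on the loss and non-productive steps on the constraint. For Lipschitz losses, feasibility in every round with regret $O(\sqrt T)$ was obtained in \cite{HA}, given a strictly feasible point.

Let $h$ be a continuously differentiable convex prox-function on $Q$ and let
\[
V(y,x)=h(y)-h(x)-\la\nabla h(x),y-x\ra .
\]

\begin{definition}
A convex function $f$ is $M_f$-relatively Lipschitz continuous if $\la\nabla f(x),x-y\ra\le M_f\sqrt{2V(y,x)}$ for all $x,y$. It is $\mu$-strongly convex with respect to $h$ if $f(y)\ge f(x)+\la\nabla f(x),y-x\ra+\mu V(y,x)$ for all $x,y$.
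\end{definition}

The classical rates persist under these conditions \cite{Lu,Zhou}; see also \cite{ABM}. Our starting point is the paper of Savchuk, Stonyakin, Alkousa, Zabirova, Titov and Gasnikov \cite{Source}, who studied the switching scheme for relatively Lipschitz losses and a relatively Lipschitz, strongly convex constraint. They obtained logarithmic and intermediate regret bounds at approximately feasible points, with $O(T)$ non-productive steps when the regret is non-negative.

We keep the strongly convex constraint and drop the Lipschitz condition on the losses. In return we need a norm: throughout, $V(y,x)\ge\frac12\|y-x\|^2$ for some norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. Remark~\ref{rem:norm} explains why. Our standing assumption on the constraint is the following.

\medskip\noindent\textbf{Assumption A.} The function $g$ is $\mu$-strongly convex with respect to $h$, where $\mu>0$, and $\|\nabla g(x)\|_*\le M$ on $Q$. On the boundary of $Q$ we have $g\ge0$. There is a point $z\in Q$ with $g(z)\le-\Delta<0$. The starting point $x_0\in Q$ satisfies $V(u,x_0)\le R^2/2$ for all $u\in K$.

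\medskip
The boundary condition says that $Q$ is only a simple set enclosing the feasible set, which is described by $g$. Each loss $f_t$ is $\sigma_t$-strongly convex with respect to $h$, where $\sigma_t\ge0$ is revealed with the subgradient. We write $\sigma_{1:t}=\sigma_1+\dots+\sigma_t$. Subgradients of the losses are needed only where $g<0$.

\begin{definition}
The loss $f_t$ is $B$-semibounded if
\begin{equation}\label{semi}
\la\nabla f_t(x),y-x\ra+\sigma_tV(y,x)\le B\qquad\text{whenever } g(x)<0,\ y\in K .
\end{equation}
\end{definition}

This holds if the oscillation $\sup_Kf_t-\inf_Kf_t$ is at most $B$, because the left side of \eqref{semi} is at most $f_t(y)-f_t(x)$. For $\sigma_t=0$, inequality \eqref{semi} is a familiar property of self-concordant barriers \cite{NN}. It also holds for the unbounded losses $-B\ln v_t$, where $v_t\not\equiv0$ is concave and non-negative on $K$.

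Two standard approaches apply to such losses. The first shrinks $K$ until a bounded loss becomes Lipschitz, as in \cite{FKM}. With the classical estimates it gives regret $O(T^{3/4})$, or $\widetilde O(T^{2/3})$ for strongly convex losses. The second, which is closest to our work, uses a $\nu$-self-concordant barrier and gives $\widetilde O(\sqrt{\nu T})$ \cite{AHR,NesterovBarrier,GM}. Here $\nu$ is of order $n$ in general, and the usual barrier for $m$ quadratic constraints has $\nu=m$. Curvature of the feasible set has been used for another purpose, namely fast rates for linear losses whose sum grows linearly \cite{Huang}.

Table~\ref{tab} shows the rates proved here. Each new entry is both an upper and a lower bound.

\begin{table}[t]
\centering
\caption{Dimension-free minimax regret in the Euclidean setup, with all parameters other than $m$ and $T$ fixed. The last two columns are Corollary~\ref{cor:rates}.}\label{tab}
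\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c}
 & Lipschitz losses & \multicolumn{2}{c}{Bounded losses}\\
Curvature of the losses & (known) & $m$ smooth constraints & arbitrary $g$\\\hline
$\sigma_t=0$ & $\sqrt T$ & $\sqrt{T\ln(1+\min\{m,T\})}$ & $\sqrt{T\ln T}$\\
$\sigma_t=\sigma_1t^{-\alpha}$, $0<\alpha\le\frac12$ & $T^\alpha$ & $T^{(1+\alpha)/3}$ ($m$ fixed) & $\sqrt{T\ln T}$\\
$\sigma_t=\sigma_1>0$ & $\ln T$ & $\min\{(mT)^{1/3},\sqrt T\}$ & $\sqrt T$
\end{tabular}
\end{table}

There are four sections. Sect.~\ref{sec:switch} introduces the switching method and treats convex losses, and Sect.~\ref{sec:sc} treats strongly convex losses. Sect.~\ref{sec:smooth} gives a regularized method for smooth constraints. Sect.~\ref{sec:lower} contains the lower bounds. Under Assumption A, our contributions are the following.
\begin{itemize}
\item For semibounded convex losses, a switching Mirror Descent has regret $O(B\sqrt{\kappa T\ln T})$, where $\kappa=M^2/(\mu\Delta)$. All its productive points are feasible, and it uses $O(\sqrt{\kappa T\ln T})$ subgradients of $g$ in total.
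\item With suitable weights this method is minimax optimal up to an absolute constant, for every non-increasing sequence $\sigma_t$, in the Euclidean setup and the parameter range \eqref{range}. In particular, the factor $\sqrt{\ln T}$ cannot be removed.
\item For $m$ smooth constraints and fixed remaining parameters, we find the exact order in $m$ and $T$. Bounded strongly convex losses admit regret $O((mT)^{1/3})$. In the Euclidean setup, no feasible set other than a point admits $o(T^{1/3})$.
\end{itemize}

\section{Mirror Descent with a Negative Switching Threshold for Semibounded Convex Losses}\label{sec:switch}

In this section we describe the main method and analyze it for convex losses. All results are expressed through the dimensionless quantities
\[
\kappa=\frac{M^2}{\mu\Delta},\qquad \rho=\frac{MR}{\Delta},\qquad \chi=\frac{BM^2}{\sigma\Delta^2},\qquad \varphi(p)=\kappa\ln\Big(1+\frac p\kappa\Big),
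\]
where $\sigma$ is a mean curvature of the losses, specified in each statement. The function $\varphi$ is increasing and concave, $p/(1+p/\kappa)\le\varphi(p)\le p$, and for $p,c,\alpha>0$
\begin{equation}\label{phi}
\varphi(cp)\le\max\{1,c\}\,\varphi(p),\qquad \varphi\Big(\frac{p^{1+\alpha}}{\varphi(p)^\alpha}\Big)\le(1+\alpha)\varphi(p).
\end{equation}
The last inequality follows from $p/\varphi(p)\le1+p/\kappa$ and $1+v(1+v)^\alpha\le(1+v)^{1+\alpha}$ for $v\ge0$.

Replace $f_t$, $g$, $\|\cdot\|$, $h$ by $f_t/B$, $g/\Delta$, $(M/\Delta)\|\cdot\|$, $(M/\Delta)^2h$. This preserves $\kappa,\rho,\chi$, divides the regret by $B$, and gives
\begin{equation}\label{norm}
B=M=\Delta=1,\qquad R=\rho,\qquad \mu=1/\kappa,\qquad \sigma=1/\chi .
\end{equation}
All algorithms and proofs are written in the normalization \eqref{norm}.

Algorithm~\ref{alg:switch} is a modification of Algorithm 4 of \cite{Source}. As there, the inverse step size $H$ accumulates the curvature of all functions used so far. We give the constraint a large weight $\lambda_t$, and we replace the tolerance $\varepsilon>0$ by a negative threshold of order $-\lambda_t/H$. Tightening a constraint by a fixed amount is a known device \cite{MJY,HA}. Here the tightening is tied to the step size, so the method can approach the boundary only after its steps have become small enough for the subgradients that occur there. We denote the number of non-productive steps by $T_J$.

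\begin{algorithm}
\caption{Switching Mirror Descent with a Negative Threshold.}\label{alg:switch}
\begin{algorithmic}[1]
\REQUIRE $x_0\in Q$, $H_0>0$, weights $\lambda_1,\lambda_2,\ldots>0$.
\STATE $x:=x_0$, $H:=H_0$;
\FOR{$t=1,\dots,T$}
\WHILE{$g(x)>-\lambda_t/(H+\mu\lambda_t)$}
\STATE $H:=H+\mu\lambda_t$;
\STATE $x:=\arg\min_{y\in Q}\{\lambda_t\la\nabla g(x),y\ra+HV(y,x)\}$; \quad (non-productive step)
\ENDWHILE
\STATE play $x_t:=x$, receive $\nabla f_t(x_t)$ and $\sigma_t$;
\STATE $H:=H+\sigma_t/2$;
\STATE $x:=\arg\min_{y\in Q}\{\la\nabla f_t(x_t),y\ra+HV(y,x_t)\}$; \quad (productive step)
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:geom}
If $g(x)\le-d<0$, then $K$ contains the ball of radius $d$ around $x$. Moreover, $g\ge-\kappa/2$ on $Q$. Consequently $\rho\ge1$ and $\kappa\ge2$.
\end{lemma}

\begin{proof}
The function $g$ is $1$-Lipschitz and non-negative on the boundary of $Q$. Hence this boundary is at distance at least $d$ from $x$, so the ball lies in $Q$ and $g\le0$ on it. Next, for any $x\in Q$ and any boundary point $y$,
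\[
g(x)\ge g(y)-\|x-y\|+\frac\mu2\|x-y\|^2\ge-\frac1{2\mu}.
\]
Taking $x=z$ in these two statements gives $\rho\ge1$ and $\kappa\ge2$. \qed
\end{proof}

The next lemma is the core of the analysis. Individual subgradients of the losses may be huge, but comparison with the point $z$ controls the sum of their norms. This resembles the usual bound on Lagrange multipliers by a Slater point \cite{NO}. The algorithm does not need to know $z$.

\begin{lemma}\label{lem:main}
Let Assumption A hold and let the losses be $1$-semibounded. Stop Algorithm~\ref{alg:switch} after any number of steps, of which $t$ are productive, and let $J$ be the set of non-productive steps made. For a step in $J$, let $\lambda$ be its weight and $H^+$ the updated value of $H$. Put $G=\sum_{\tau\le t}\|\nabla f_\tau(x_\tau)\|_*$, $S=\sum_J\lambda$ and
\[
E=\frac{H_0\rho^2}2+\sum_{\tau\le t}\frac{\|\nabla f_\tau(x_\tau)\|_*}{\lambda_\tau}+\frac32\sum_J\frac{\lambda^2}{H^+}.
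\]
Then
\begin{equation}\label{two}
\Reg_t\le E\qquad\text{and}\qquad \frac G2+S\le t+E .
\end{equation}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item Each step passes from $(x,H)$ to $(x^+,H^+)$, where $x^+$ minimizes $\la p,y\ra+H^+V(y,x)$ over $Q$ for some vector $p$. For $u\in K$ the optimality condition gives
\[
\la p,x^+-u\ra\le H^+\big(V(u,x)-V(u,x^+)-V(x^+,x)\big).
\]
Adding $\la p,x-x^+\ra\le\|p\|_*^2/(2H^+)+H^+V(x^+,x)$, we obtain
\begin{equation}\label{step}
\la p,x-u\ra-(H^+-H)V(u,x)\le\frac{\|p\|_*^2}{2H^+}+HV(u,x)-H^+V(u,x^+).
\end{equation}

\item At a non-productive step, $p=\lambda\nabla g(x)$ and $g(x)>-\lambda/H^+$. By strong convexity, the left side of \eqref{step} is at least $\lambda(g(x)-g(u))$. Therefore
\[
-\lambda g(u)\le\frac{3\lambda^2}{2H^+}+HV(u,x)-H^+V(u,x^+).
\]

\item At the productive step of round $\tau$, Lemma~\ref{lem:geom} gives
\[
\frac{\lambda_\tau}{H+\mu\lambda_\tau}\le-g(x_\tau)\le\frac1{2\mu}.
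\]
Hence $\mu\lambda_\tau\le H$, and $K$ contains the ball of radius $\lambda_\tau/(2H)$ around $x_\tau$. By \eqref{semi}, the vector $p=\nabla f_\tau(x_\tau)$ satisfies $\|p\|_*\le2H/\lambda_\tau$. So \eqref{step} yields
\[
r_\tau(u):=\la p,x_\tau-u\ra-\frac{\sigma_\tau}2V(u,x_\tau)\le\frac{\|p\|_*}{\lambda_\tau}+HV(u,x_\tau)-H^+V(u,x^+).
\]

\item Summation over all steps gives
\begin{equation}\label{sum}
\sum_{\tau\le t}r_\tau(u)-Sg(u)\le E\qquad\forall u\in K .
\end{equation}
Since $r_\tau(u)\ge f_\tau(x_\tau)-f_\tau(u)$ and $g(u)\le0$, the first claim follows.

\item The unit ball around $z$ lies in $K$. Applying \eqref{semi} to its points, we get $\la p,x_\tau-z\ra\ge\|p\|_*-1$ for $p=\nabla f_\tau(x_\tau)$. Applying \eqref{semi} to $z$ itself, we get $\la p,x_\tau-z\ra-\sigma_\tau V(z,x_\tau)\ge-1$. The average of these inequalities is $r_\tau(z)\ge\|p\|_*/2-1$. Since $g(z)\le-1$, inequality \eqref{sum} with $u=z$ gives the second claim. \qed
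\end{enumerate}
\end{proof}

Suppose that a part of the run uses a constant weight $\lambda$ and starts with $H\ge D$. If its non-productive steps have total weight $S'$, then for these steps
\begin{equation}\label{int}
\sum\frac{\lambda^2}{H^+}\le\lambda\int_0^{S'}\frac{dv}{D+\mu v}=\lambda\,\varphi\Big(\frac{S'}D\Big).
\end{equation}

\begin{theorem}\label{th:convex}
Let Assumption A hold and let the losses be convex and $B$-semibounded. Put
\[
\Lambda=\varphi\big((\rho^4T)^{1/3}\big)=\kappa\ln\Big(1+\frac{(\rho^4T)^{1/3}}\kappa\Big)
\]
and suppose that $T\ge25\Lambda$. Then Algorithm~\ref{alg:switch} with $\lambda_t=\sqrt{T/\Lambda}$ and $H_0=\sqrt{\Lambda T}/\rho^2$ terminates, $g(x_t)<0$ for all $t$, and
\[
\Reg_T\le10B\sqrt{\Lambda T},\qquad T_J\le4\sqrt{\Lambda T}.
\]
\end{theorem}

\begin{proof}
Strict feasibility follows from the switching rule. Put $L=\sqrt{\Lambda T}\le T/5$, so that $\lambda_t=T/L$ and $\lambda_t\Lambda=L$. Consider any moment of the run and let $\bar S=\max\{S,T\}$.
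\begin{enumerate}
\item For $p=(\rho^4T)^{1/3}$ we have $T/H_0=p^{3/2}/\varphi(p)^{1/2}$. By \eqref{phi}, $\varphi(S/H_0)\le\frac32\Lambda\bar S/T$. Together with \eqref{int} this gives
\begin{equation}\label{E1}
E\le\frac L2+\frac LT\Big(G+\frac94\bar S\Big).
\end{equation}
\item By \eqref{two} and \eqref{E1},
\[
\frac G2+\bar S\le2T+E\le2.1\,T+0.2\,G+0.45\,\bar S,
\]
that is, $0.3\,G+0.55\,\bar S\le2.1\,T$. Hence $\bar S\le4T$ and $G+\frac94\bar S\le9T$.
\item Thus the number $SL/T$ of non-productive steps never exceeds $4L$, and the algorithm terminates. At termination, \eqref{two} and \eqref{E1} give $\Reg_T\le10L$. \qed
\end{enumerate}
\end{proof}

\begin{remark}
Adding the strong convexity inequalities for $g$ at $x$ and $y$ gives $\mu(V(x,y)+V(y,x))\le2M\|x-y\|$. It follows that $V\le4M^2/\mu^2$ on $Q\times Q$. So one may always take $\rho\le3\kappa$, and then $\Lambda=O(\kappa\ln T)$ for $T\ge\kappa$.

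As an example, let $Q=K$ be the unit ball of $\ell_p$ or of the Schatten $p$-norm, $1<p\le2$. Take $g=\|x\|_p^2-1$, $x_0=0$ and $h=\|x\|_p^2/(2(p-1))$, which is $1$-strongly convex \cite{BCL}. Then $\kappa=2/(p-1)$ and $\rho^2=2\kappa$, and the bound of Theorem~\ref{th:convex} is $O\big(B\sqrt{T\ln T/(p-1)}\big)$.
\end{remark}

\begin{remark}
The standard relative Lipschitz estimate does not give Theorem~\ref{th:convex} for any choice of $h$, even if $K=[-1,1]$. Suppose that all convex $f:K\to[0,1]$ are $M_f$-relatively Lipschitz on $[-1+\gamma,1-\gamma]$, where $\gamma\le1/4$. By symmetry, let $x_0\le0$. For $x\in[1-2\gamma,1-\gamma]$, the function $y\mapsto(y+1-2x)_+/(2-2x)$ has derivative at least $1/(4\gamma)$ at $x$. Hence
\[
\frac{(x-x_0)^2}{16\gamma^2}\le2M_f^2V(x_0,x)\le2M_f^2\big(h'(x)-h'(x_0)\big)(x-x_0).
\]
Dividing by $x-x_0\ge1/2$ and integrating, we get $M_f^2V(1-\gamma,x_0)\ge1/(64\gamma)$. With the cost $\gamma T$ of shrinking the interval, the resulting estimate has order at least $\sqrt{T/\gamma}+\gamma T\ge T^{2/3}$.
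\end{remark}

\begin{remark}\label{rem:norm}
Relative Lipschitz continuity of $g$ with an arbitrary $h$ would not be enough. On the unit ball of $\ell_q^T$, $q>2$, take $g=h=\|x\|_q^2-1$. If $x^*$ is the norming functional of $x$, then $V(y,x)\ge(\|x\|_q-\la x^*,y\ra)^2$. So $g$ is $\sqrt2$-relatively Lipschitz, $\mu=\Delta=1$ and $V(\cdot,0)\le1$. But if $f_t$ is the $t$-th coordinate with a random sign, every method has expected regret $T^{1-1/q}$.
\end{remark}

\section{The Case of Strongly Convex Losses}\label{sec:sc}

When the losses are strongly convex, we let the weights grow like $\sqrt t$. The horizon then disappears from the logarithm, and the method does not need to know it.

\begin{theorem}\label{th:sc}
Let Assumption A hold and let the losses be $B$-semibounded, with $\sigma_{1:t}\ge\sigma t$ for all $t\le T$, where $0<\sigma\le B/R^2$. Put $\Lambda=\varphi(\chi)$ and $t_0=\lceil96\Lambda\rceil$. Run Algorithm~\ref{alg:switch} with $H_0=t_0/(2\chi)$ and
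\[
\lambda_t=2^{j+3}\quad\text{for}\quad 4^jt_0<t+t_0\le4^{j+1}t_0,\qquad j=0,1,\dots
\]
If $T\ge t_0$, then the algorithm terminates, $g(x_t)<0$ for all $t$, and
\[
\Reg_T\le49B\sqrt{\Lambda T},\qquad T_J\le21\sqrt{\Lambda T}.
\]
\end{theorem}

\begin{proof}
See Appendix A.
\end{proof}

This is far from the rate $\ln T$ for Lipschitz losses, but Theorem~\ref{th:lower} shows that it cannot be improved. Faster rates require more regularity of the constraint.

\section{A Regularized Method for Problems with Smooth Functional Constraints}\label{sec:smooth}

In this section the constraint is the maximum of finitely many smooth functions, as in the experiments of \cite{Source}.

\medskip\noindent\textbf{Assumption B.} We have $g=\max_{1\le i\le m}g_i$. Each $g_i:\mathbb{R}^n\to\mathbb{R}$ is convex, has a $\beta$-Lipschitz gradient, and satisfies $\|\nabla g_i\|_*\le M$ on $Q$.

\medskip
Put $b=\beta\Delta/M^2$, which is the value of $\beta$ in the normalization \eqref{norm}. Let $s_i=-g_i$ and $s=-g$ denote the slacks. For parameters $\delta,D>0$ define
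\[
\Gamma=\frac4{\delta D},\quad \gamma=\frac{2\Gamma}{1+m\Gamma/\kappa},\quad \psi(v)=(\sqrt\gamma-\sqrt v)_+^2,\quad \theta(v)=4\kappa\Big(\ln\frac{2\Gamma}{v+\gamma}\Big)_+,
\]
and
\[
\Phi_{\delta,D}(x)=2\sum_{i=1}^m\psi(s_i(x))+\theta(s(x)),\qquad x\in K .
\]
The functions $\psi$ and $\theta$ are convex and non-increasing, and the slacks are concave, so $\Phi_{\delta,D}$ is convex. Its first term treats each constraint separately, but only where its slack is below $\gamma$. Its second term uses the strong convexity of $g$ to treat all constraints at once at larger slacks.

Algorithm~\ref{alg:reg} is a follow-the-regularized-leader method whose output is shifted towards $z$. The shift pays for large subgradients in the same way as uniform exploration does in Exp3 \cite{Auer}. The square root in $\psi$ is borrowed from the bandit method of \cite{AB}.

\begin{algorithm}
\caption{Regularization by Constraint Slacks.}\label{alg:reg}
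\begin{algorithmic}[1]
\REQUIRE $x_0$, $z$, $H_0>0$, parameters $(\delta_t,D_t)_{t\ge1}$.
\STATE $F_0(y):=H_0V(y,x_0)$;
\FOR{$t=1,\dots,T$}
\STATE $u_t:=\arg\min_{y\in K}\{F_{t-1}(y)+\Phi_{\delta_t,D_t}(y)/\delta_t\}$;
\STATE play $x_t:=(1-\delta_t)u_t+\delta_tz$, receive $\nabla f_t(x_t)$ and $\sigma_t$;
\STATE $F_t(y):=F_{t-1}(y)+\la\nabla f_t(x_t),y-x_t\ra+\sigma_tV(y,x_t)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:smooth}
Let Assumptions A and B hold and let the losses be convex and $B$-semibounded.
\begin{enumerate}
\item Put $\Lambda=\varphi(\rho\sqrt m)+b\rho^2$ and let $T\ge4\Lambda$. Algorithm~\ref{alg:reg} with $\delta_t=\sqrt{\Lambda/T}$ and $D_t=H_0=2\sqrt{\Lambda T}/\rho^2$ satisfies
\[
\Reg_T\le35B\sqrt{\Lambda T}.
\]
\item Let $\sigma_{1:t}\ge\sigma t$ for all $t\le T$, where $0<\sigma\le B/R^2$, and let
\[
T\ge t_0:=\big\lceil\max\{\sqrt{8m\chi},4b\chi\}\big\rceil .
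\]
Put $H_0=t_0/\chi$ and $n_j=2^jt_0$ for $j\ge0$. For $n_j<t+t_0\le2n_j$ take $D_t=n_j/\chi$ and $\delta_t=\max\{(m\chi/n_j^2)^{1/3},\,2b\chi/n_j\}$. Then
\[
\Reg_T\le B\Big(210\,(m\chi T)^{1/3}+4b\chi(2+\log_2T)\Big).
\]
\end{enumerate}
In both cases $g(x_t)<0$ for all $t$.
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

\section{Lower Bounds and Minimax Rates}\label{sec:lower}

In this section the norm is Euclidean and $h(x)=\frac12\|x\|^2$. A \emph{method} may be randomized, knows $g$ and the sequence $\sigma_1\ge\dots\ge\sigma_T\ge0$, and sees the whole function $f_t$ after choosing $x_t\in K$. We call a loss sequence \emph{admissible} if each $f_t$ is $\sigma_t$-strongly convex and has oscillation at most $B$ on $K$.

We put $\sigma=\sigma_{1:T}/T$, so that $\sigma_{1:t}\ge\sigma t$ for $t\le T$, and $\chi=\infty$ if $\sigma=0$. The parameters lie in the range
\begin{equation}\label{range}
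\rho\ge6,\qquad \mu R^2\le\Delta,\qquad 4\sigma_1R^2\le B,\qquad \beta R^2\ge4\Delta .
\end{equation}
The second and third conditions say that the curvatures are compatible with a feasible set of size $R$. The value $m=\infty$ means that Assumption B is not imposed.

\begin{theorem}\label{th:lower}
There are absolute constants $c,T_0>0$ with the following property. Let \eqref{range} hold, $4\le m\le\infty$, $T\ge\max\{\rho^2,T_0\}$, and
\[
P=\min\Big\{(\rho^4T)^{1/3},\ \chi,\ m,\ \rho\sqrt m,\ (m^2\chi^2/T)^{1/3}\Big\}.
\]
In some dimension $n\le\min\{m,T\}$ there is a constraint satisfying Assumptions A and B, whose feasible set is an intersection of at most $m$ Euclidean balls, such that for every method some admissible loss sequence gives
\[
\E\,\Reg_T\ge cB\sqrt{T\varphi(P)} .
\]
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

The construction explains the logarithm. At distance $\gamma$ from its boundary, a strongly convex set has room for a cube with side $\gamma$ and dimension about $\kappa/\gamma$. A bounded loss may have slope $1/\gamma$ across a face of this cube. If such losses occur with frequency about $\gamma$, a bounded linear term makes it useless to retreat from the boundary. This gives regret of order $\sqrt{(\kappa/\gamma)\cdot\gamma T}=\sqrt{\kappa T}$ at every scale $\gamma$, and a single comparator can collect the gains of logarithmically many scales.

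The next bound covers $m\le3$ and holds on every feasible set.

\begin{theorem}\label{th:any}
Let $K$ be a compact convex set of diameter $d_K>0$, and let $\sigma_1d_K^2\le B$ and $T\ge66$. For every method some admissible loss sequence gives
\[
\E\,\Reg_T\ge\frac B{140}\min\Big\{\sqrt T,\ \Big(\frac{BT}{\sigma d_K^2}\Big)^{1/3}\Big\}.
\]
\end{theorem}

\begin{proof}
See Appendix D.
\end{proof}

For a given constraint, take the infimum over methods of the largest expected regret on admissible sequences. Let $\mathcal R(T,m)$ be the supremum of this quantity over all dimensions and all $Q,x_0,g$ satisfying Assumption A and, if $m<\infty$, Assumption B.

\begin{corollary}\label{cor:sharp}
If \eqref{range} holds and $T\ge\max\{\rho^2,T_0\}$, then, up to absolute constant factors,
\[
\mathcal R(T,\infty)\asymp B\sqrt{\kappa T\,\ln\Big(1+\frac{\min\{(\rho^4T)^{1/3},\chi\}}\kappa\Big)} .
\]
\end{corollary}

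\begin{proof}
The lower bound is Theorem~\ref{th:lower}. For the upper bound use Theorem~\ref{th:convex} or Theorem~\ref{th:sc}, according to which term attains the minimum. If the condition on $T$ in that theorem fails, then $T\le96\Lambda$, and any feasible point has regret at most $BT\le10B\sqrt{\Lambda T}$. \qed
\end{proof}

For $\sigma=0$ the right side tends to $B(\rho T)^{2/3}$ as $\mu\to0$. So the curvature of the constraint is essential for the rate $\sqrt{T\ln T}$.

\begin{corollary}\label{cor:rates}
Fix $B,M,\Delta,R,\mu,\beta,\sigma_1$ satisfying \eqref{range}. The following hold for large $T$, with constants depending on the fixed parameters.
\begin{enumerate}
\item If $\sigma_t=0$, then $\mathcal R(T,m)=\Theta\big(\sqrt{T\ln(1+\min\{m,T\})}\big)$, uniformly in $1\le m\le\infty$.
\item If $\sigma_t=\sigma_1>0$, then $\mathcal R(T,m)=\Theta\big(\min\{(mT)^{1/3},\sqrt T\}\big)$, uniformly in $1\le m\le\infty$.
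\item If $\sigma_t=\sigma_1t^{-\alpha}>0$ with fixed $0<\alpha\le1/2$, then $\mathcal R(T,m)=\Theta(T^{(1+\alpha)/3})$ for each fixed finite $m$, and $\mathcal R(T,\infty)=\Theta(\sqrt{T\ln T})$.
\end{enumerate}
\end{corollary}

\begin{proof}
We begin with the upper bounds. In case 1, use part 1 of Theorem~\ref{th:smooth} if $m\le T$, and Theorem~\ref{th:convex} otherwise. In case 2, use part 2 of Theorem~\ref{th:smooth} if $m\le\sqrt T$, and Theorem~\ref{th:sc} otherwise. In case 3 we have $\chi=\Theta(T^\alpha)$. For finite $m$, use part 2 of Theorem~\ref{th:smooth} if $\alpha<1/2$ and part 1 if $\alpha=1/2$. For $m=\infty$, use Theorem~\ref{th:convex}.

For $m\ge4$ the lower bounds follow from Theorem~\ref{th:lower}. In case 1, $P\ge\min\{m,T\}^{1/3}$. In case 2, $P\ge\min\{1,(m^2/T)^{1/3}\}$. In case 3, $P=\Omega(T^{(2\alpha-1)/3})$ for finite $m$, and $P=\Omega(T^{\min\{\alpha,1/3\}})$ for $m=\infty$. For $m\le3$, apply Theorem~\ref{th:any} to the ball $Q=K$ of radius $R$, with $x_0=0$ and $g=2\Delta(\|x\|^2/R^2-1)$. This constraint satisfies Assumptions A and B by \eqref{range}. \qed
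\end{proof}

\section*{Conclusions}

Under Assumption A, Lipschitz continuity of convex losses is almost superfluous. Replacing it by boundedness costs a factor of order exactly $\sqrt{\ln T}$, and a switching subgradient method attains the optimal rate at feasible points. For strongly convex losses the Lipschitz condition matters much more. Without it, the rate $\ln T$ becomes $T^{1/3}$ for one smooth constraint and grows to $\sqrt T$ as constraints are added.

Several questions remain. Both methods use the parameters of the problem, and Algorithm~\ref{alg:reg} also needs the point $z$ and solves a convex program over $K$ in each round. For finite $m$ we have proved sharpness in $m$ and $T$, but not in the other parameters. We have not studied whether the number of non-productive steps is optimal.

\section*{Appendix A. Proof of Theorem \ref{th:sc}.}

\begin{proof}
Call the rounds with $\lambda_t=2^{j+3}$, together with their non-productive steps, epoch $j$. Let $G_j$ and $S_j$ be its contributions to $G$ and $S$, and put $W_j=G_j/2+S_j$.
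\begin{enumerate}
\item Epoch $j$ starts after $(4^j-1)t_0$ productive steps, so it starts with $H\ge4^jt_0/(2\chi)$. By \eqref{int}, \eqref{phi} and $t_0\ge96\Lambda$, its contribution to $E$ is at most
\[
\frac{G_j}{2^{j+3}}+12\cdot2^j\Lambda\Big(1+\frac{2S_j}{4^jt_0}\Big)\le\frac{2^jt_0}8+\frac{W_j}{4\cdot2^j}.
\]
Also $H_0\rho^2/2\le t_0/4$, because $\chi\ge\rho^2$. Thus at any moment of epoch $l$,
\begin{equation}\label{E2}
E\le\frac{2^lt_0}2+\frac14\sum_{j\le l}2^{-j}W_j .
\end{equation}

\item At the same moment, \eqref{two} and \eqref{E2} give
\[
\sum_{j\le l}W_j\le4^{l+1}t_0+\frac{2^lt_0}2+\frac14\sum_{j\le l}W_j .
\]
Hence $W_l\le6\cdot4^lt_0$ for every $l$. In particular, every epoch is finite.

\item Let $l$ be the last epoch. Substituting these bounds, we obtain
\[
\Reg_T\le E\le\frac72\,2^lt_0,\qquad T_J=\sum_{j\le l}\frac{S_j}{2^{j+3}}\le\frac32\,2^lt_0 .
\]
Since $\chi\ge\rho^2\ge1$ and $\kappa\ge2$, we have $\Lambda\ge2/3$ and therefore $t_0\le98\Lambda$. Finally $4^lt_0<T+t_0\le2T$, so $2^lt_0\le\sqrt{2t_0T}\le14\sqrt{\Lambda T}$. \qed
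\end{enumerate}
\end{proof}

\section*{Appendix B. Proof of Theorem \ref{th:smooth}.}

We need two lemmas. For $u,y\in K$ put
\[
\mathcal H(y,u)=\max_i\big(\sqrt{s_i(y)}-\sqrt{s_i(u)}\big)^2+\frac b2\|y-u\|^2 .
\]

\begin{lemma}\label{lem:affine}
If an affine function $c$ is non-negative on $K$, then for all $u,y\in K$
\[
\big(\sqrt{c(y)}-\sqrt{c(u)}\big)^2\le c(z)\,\mathcal H(y,u).
\]
\end{lemma}

\begin{proof}
Since $g(z)<0$ and $g\ge0$ on the boundary of $Q$, convexity gives $g>0$ outside $Q$. So $K=\{x\in\mathbb{R}^n:g_i(x)\le0\ \forall i\}$. By Lagrange duality under Slater's condition, there are $\nu_i\ge0$ such that $e:=c+\sum_i\nu_ig_i\ge0$ on $\mathbb{R}^n$. Evaluating at $z$ gives $\nu:=\sum_i\nu_i\le c(z)$.

The function $e$ is non-negative and has a $b\nu$-Lipschitz gradient, so $\|\nabla e\|_*^2\le2b\nu e$. Hence $\sqrt{e+\epsilon}$ is $\sqrt{b\nu/2}$-Lipschitz for each $\epsilon>0$, and so is $\sqrt e$. On $K$, the function $\sqrt c$ is the Euclidean length of the vector $(\sqrt{\nu_1s_1},\dots,\sqrt{\nu_ms_m},\sqrt e)$. By the triangle inequality,
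\[
\big(\sqrt{c(y)}-\sqrt{c(u)}\big)^2\le\sum_i\nu_i\big(\sqrt{s_i(y)}-\sqrt{s_i(u)}\big)^2+\frac{b\nu}2\|y-u\|^2 .
\]
The right side is at most $\nu\,\mathcal H(y,u)$. \qed
\end{proof}

\begin{lemma}\label{lem:growth}
Let $\delta D\ge2b$ and $\Phi=\Phi_{\delta,D}$. Then $0\le\Phi\le8\varphi(m\Gamma)$ on $K$. If $F$ is differentiable and $D$-strongly convex with respect to $h$, and $u$ minimizes $\Psi=F+\Phi/\delta$ over $K$, then
\[
\delta\big(\Psi(y)-\Psi(u)\big)\ge\mathcal H(y,u)\qquad\forall y\in K .
\]
\end{lemma}

\begin{proof}
The first claim follows from
\[
\Phi\le2m\gamma+4\kappa\ln\frac{2\Gamma}\gamma=\frac{4m\Gamma}{1+m\Gamma/\kappa}+4\varphi(m\Gamma).
\]
We prove the second claim in four steps.
\begin{enumerate}
\item All $s_i(u)$ are positive. Indeed, if $s_i(u)=0$, then $s_i(u+\tau(z-u))\ge\tau$, so $\psi(s_i)$ decreases by at least $2\sqrt{\gamma\tau}-\tau$ for small $\tau$. The other terms of $\Psi$ are convex and finite, so they increase by at most $O(\tau)$. This contradicts the minimality of $u$.

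For a convex function $A$, let $[A]=A(y)-A(u)-A'(u;y-u)\ge0$, where $A'$ is the directional derivative. This quantity is additive in $A$, and minimality gives $\Psi(y)-\Psi(u)\ge[\Psi]$.

\item Put $d=\|y-u\|$. Then $\delta[F]\ge\delta Dd^2/2\ge bd^2/2+d^2/\Gamma$. If $s(u)+\gamma\ge2\Gamma$, then $d^2/\Gamma\ge2d^2/(s(u)+\gamma)$. Otherwise $\theta'(s(u))=-4\kappa/(s(u)+\gamma)$, and convexity of $\theta$ and of $g-\mu h$ gives
\[
[\theta\circ s]\ge|\theta'(s(u))|\,[g]\ge\frac{4\kappa}{s(u)+\gamma}\cdot\frac{\mu d^2}2=\frac{2d^2}{s(u)+\gamma}.
\]
In both cases, for every $i$,
\begin{equation}\label{gap}
\delta[\Psi]\ge\frac b2d^2+\frac{2d^2}{s(u)+\gamma}+2[\psi\circ s_i].
\end{equation}

\item Fix $i$ and put $p=s_i(u)$, $q=s_i(y)$. Write $p_\wedge=\min\{p,\gamma\}$ and $p_\vee=\max\{p,\gamma\}$, and similarly for $q$. Since $s_i$ is concave and $\psi'\le0$,
\[
[\psi\circ s_i]\ge\psi(q)-\psi(p)-\psi'(p)(q-p)=\int_p^q(q-v)\psi''(v)\,dv .
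\]
The integral does not increase when $p,q$ are replaced by $p_\wedge,q_\wedge$. After this replacement it equals $\sqrt{\gamma/p_\wedge}\,(\sqrt{q_\wedge}-\sqrt{p_\wedge})^2$. Hence
\[
[\psi\circ s_i]\ge(\sqrt{q_\wedge}-\sqrt{p_\wedge})^2 .
\]

\item We have $|q_\vee-p_\vee|\le d$ and $(\sqrt{p_\vee}+\sqrt{q_\vee})^2\ge s(u)+\gamma$. Therefore
\[
(\sqrt{q_\vee}-\sqrt{p_\vee})^2\le\frac{d^2}{s(u)+\gamma}.
\]
Since $\sqrt q-\sqrt p=(\sqrt{q_\wedge}-\sqrt{p_\wedge})+(\sqrt{q_\vee}-\sqrt{p_\vee})$, the last two terms of \eqref{gap} sum to at least $(\sqrt q-\sqrt p)^2$. \qed
\end{enumerate}
\end{proof}

We now prove Theorem~\ref{th:smooth}.

\begin{proof}
In both parts the parameters satisfy $\delta_t\le1/2$ and $\delta_tD_t\ge2b$. The function $F_{t-1}$ is strongly convex with respect to $h$ with constant $H_0+\sigma_{1:t-1}\ge D_t$. Also $g(x_t)\le-\delta_t<0$.
\begin{enumerate}
\item Fix a round $t$ and write $\delta=\delta_t$, $u=u_t$, $\Phi=\Phi_{\delta_t,D_t}$ and $\Psi=F_{t-1}+\Phi/\delta$. By \eqref{semi}, the affine function $c(y)=1-\la\nabla f_t(x_t),y-x_t\ra$ is non-negative on $K$. Put $w=\delta c(z)$. From $c(x_t)=1$ we get $(1-\delta)c(u)=1-w$, so $0\le w\le1$.

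Let $y\in K$ and $W=\Psi(y)-\Psi(u)$. Lemmas~\ref{lem:affine} and~\ref{lem:growth} and the Cauchy--Schwarz inequality give
\[
c(y)\le\Big(\sqrt{\frac{1-w}{1-\delta}}+\sqrt{wW}\Big)^2\le\frac1{1-\delta}+W\le1+2\delta+W .
\]
Since $F_t\ge F_{t-1}+1-c$, it follows that
\[
\min_K(F_t+\Phi/\delta)\ge\min_K(F_{t-1}+\Phi/\delta)-2\delta .
\]

\item Sum this inequality over a block of at most $n'$ consecutive rounds with constant $(\delta,D)$, and use $0\le\Phi\le8\varphi(m\Gamma)$. During the block, $\min_KF_t$ decreases by at most
\begin{equation}\label{block}
2\delta n'+\frac8\delta\,\varphi\Big(\frac{4m}{\delta D}\Big).
\end{equation}
Strong convexity of the losses gives $\sum_t(f_t(x_t)-f_t(y))\le F_0(y)-F_T(y)$, and $0\le F_0\le H_0\rho^2/2$ on $K$. So the regret is at most $H_0\rho^2/2$ plus the sum of \eqref{block} over all blocks.

\item In part 1 there is one block. With $p=\rho\sqrt m$ we have $4m/(\delta D)=2p^2/\Lambda\le2p^2/\varphi(p)$. By \eqref{phi}, the value of $\varphi$ in \eqref{block} is at most $4\varphi(p)\le4\Lambda$. Thus $\Reg_T\le(1+2+32)\sqrt{\Lambda T}$.

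\item In part 2, block $j$ has at most $n_j$ rounds. Using $\varphi(p)\le p$, we bound \eqref{block} by
\[
2\delta n_j+\frac{32m\chi}{\delta^2n_j}\le34(m\chi n_j)^{1/3}+4b\chi .
\]
Every block has $n_j<2T$, and $t_0\ge3$. So there are at most $1+\log_2T$ blocks, and $34\sum_jn_j^{1/3}\le208\,T^{1/3}$. Finally, $H_0\rho^2/2\le t_0/2\le2\sqrt{m\chi}+2b\chi$, and $\sqrt{m\chi}\le(m\chi T)^{1/3}$ because $T\ge t_0$. Adding these estimates completes the proof. \qed
\end{enumerate}
\end{proof}

\section*{Appendix C. Proof of Theorem \ref{th:lower}.}

We use the following standard fact. Let $Z$ be a sum of independent centered variables bounded by $1$ in absolute value, with variance $v\ge1$. Then $\E Z^4\le v+3v^2\le4v^2$, and H\"older's inequality gives
\begin{equation}\label{moment}
\E|Z|\ge\frac{(\E Z^2)^{3/2}}{(\E Z^4)^{1/2}}\ge\frac{\sqrt v}2 .
\end{equation}
In the normalization \eqref{norm}, condition \eqref{range} implies $R=\rho\ge6$, $\mu\le R^{-2}$, $\sigma_t\le R^{-2}$ and $\beta\ge4R^{-2}$.

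\begin{lemma}\label{lem:lower}
Let $a>0$ and integers $k,N\ge1$ satisfy
\begin{equation}\label{cond}
\begin{gathered}
2\mu a\le1,\qquad k\ge k^\circ:=\max\Big\{a,\ \frac{8a^2}{R^2},\ 300\,\sigma a^{3/2}\sqrt T\Big\},\\
4^Nk\le\bar k:=\min\{m,\sqrt{aT}\}.
\end{gathered}
\end{equation}
Then there is a constraint as in Theorem~\ref{th:lower}, in dimension at most $\bar k$, for which every method has $\E\,\Reg_T\ge\sqrt{aNT}/150$ on some admissible sequence.
\end{lemma}

\begin{proof}
\begin{enumerate}
\item \emph{The constraint.} For $j=1,\dots,N$ put $k_j=2^{j-1}k$ and $\gamma_j=a/k_j\le1$. Write $x=(w,y)$, where $w\in\mathbb{R}$ and the coordinates of $y$ are split into blocks $I_1,\dots,I_N$ with $|I_j|=k_j$. The dimension is $1+(2^N-1)k\le\bar k$. Let $Q$ be the ball of radius $R$ around $x_0=0$, and put $q(x)=w+\mu\|x\|^2$. Let $g$ be the maximum of the functions
\[
2\Big(\frac{\|x\|^2}{R^2}-1\Big),\qquad\frac{\mu\|x\|^2-w-6}2,\qquad\frac{q(x)\pm y_i-\gamma_j}2\quad(i\in I_j,\ j\le N).
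\]
Their number is $2+2(2^N-1)k\le4^Nk\le m$. Each Hessian is a multiple of the identity, with a factor between $\mu$ and $4/R^2$, so each function defines a ball. On $Q$ their gradients have norm at most $\max\{4/R,\,1/R+1/\sqrt2\}<1$. The first function vanishes on the boundary of $Q$, and all of them are at most $-1$ at $z=(-3,0)$. Thus Assumptions A and B hold.

\item \emph{The comparators.} Put $r^2=\sum_jk_j\gamma_j^2\le2a^2/k\le R^2/4$. Since $2\mu r\le1$, the equation $w+\mu(w^2+r^2)=0$ has a root $w^*\in[-2\mu r^2,0]$, and $|w^*|\le\min\{r,1/2\}$. Let $u=(w^*,y)$ be any point with $|y_i|=\gamma_j$ for all $i\in I_j$ and $j\le N$. Then $q(u)=0$ and $\|u\|^2\le2r^2\le R^2/2$. All functions in step 1 are non-positive at $u$, so $u\in K$.

\item \emph{Tangent planes.} For $p\in Q$, the function
\[
\ell_p(x)=q(x)-\mu\|x-p\|^2=w+2\mu\la p,x\ra-\mu\|p\|^2
\]
is affine. On $K$ we have $w\ge-6$, and hence
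\begin{equation}\label{tangent}
-9\le\ell_p(x)\le1,\qquad \ell_p(x)+|y_i|\le\gamma_j\quad(i\in I_j).
\end{equation}

\item \emph{The losses.} From \eqref{cond} we get $16^Nk^2\le aT\le kT$, so $N\le T$. Divide the rounds into $N$ stages of $T'=\lfloor T/N\rfloor\ge T/(2N)$ rounds. In the remaining rounds let $f_t=\frac{\sigma_t}2\|x\|^2$.

In each round $t$ of stage $j$, draw independently a uniform index $i_t\in I_j$, a uniform sign $\xi_t$, and $\zeta_t\in\{0,1\}$ with $\E\zeta_t=\gamma_j/4$. For $i\in I_j$ put
\[
Z_i=\sum_{t:\,i_t=i}\zeta_t\xi_t,\qquad y_i^*=-\gamma_j\operatorname{sign}Z_i,
\]
with $\operatorname{sign}0=1$. By step 2, $u=(w^*,y^*)\in K$. Let $p_j\in Q$ be obtained from $u$ by setting the blocks $I_j,\dots,I_N$ to zero. This point depends only on the stages before $j$. In stage $j$ define
\[
f_t(x)=-\frac{\ell_{p_j}(x)}{48}+\frac{\zeta_t}{12\gamma_j}\big(\ell_{p_j}(x)+\xi_ty_{i_t}+2\gamma_j\big)_++\frac{\sigma_t}2\|x\|^2 .
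\]
By \eqref{tangent}, the three terms have oscillations at most $10/48$, $1/4$ and $1/2$ on $K$. So the sequence is admissible. Its distribution does not depend on the method.

\item \emph{The loss of the method.} The triple $(i_t,\xi_t,\zeta_t)$ is independent of $(x_t,p_j)$. Dropping the quadratic term and using $(v)_+\ge v$, we get in stage $j$
\[
\E f_t(x_t)\ge\E\Big(-\frac{\ell_{p_j}(x_t)}{48}+\frac{\ell_{p_j}(x_t)+2\gamma_j}{48}\Big)=\frac{\gamma_j}{24}.
\]
In the remaining rounds $f_t(x_t)\ge0$.

\item \emph{The loss of the comparator.} The number
\[
\ell_{p_j}(u)=-\mu\|u-p_j\|^2=-\mu a\sum_{l\ge j}\gamma_l\ge-2\mu a\gamma_j\ge-\gamma_j
\]
is not random. By this inequality, the expression under $(\cdot)_+$ is non-negative at $u$. Therefore
\[
\E\sum_{t\text{ in stage }j}\Big(f_t(u)-\frac{\sigma_t}2\|u\|^2\Big)=\frac{T'\gamma_j}{24}-\frac1{12}\sum_{i\in I_j}\E|Z_i| .
\]
The quadratic terms of all $T$ rounds sum to at most $\sigma Tr^2\le2\sigma Ta^2/k\le\sqrt{aT}/150$.

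\item \emph{Conclusion.} For $i\in I_j$, the variance of $Z_i$ is
\[
\frac{T'a}{4k_j^2}\ge\frac{aT}{2N4^Nk^2}\ge\frac{4^N}{2N}\ge1 .
\]
By \eqref{moment}, $\sum_{i\in I_j}\E|Z_i|\ge\sqrt{T'a}/4$. Summing over the stages, we obtain
\[
\E\,\Reg_T\ge\frac{N\sqrt{T'a}}{48}-\frac{\sqrt{aT}}{150}\ge\frac{\sqrt{aNT}}{68}-\frac{\sqrt{aT}}{150}\ge\frac{\sqrt{aNT}}{150}.
\]
Hence the same bound holds for some fixed realization of the losses. \qed
\end{enumerate}
\end{proof}

To prove Theorem~\ref{th:lower}, it remains to choose $a$, $k$ and $N$.

\begin{proof}
Put $c_1=2400^{-2}$, $a=c_1\min\{\kappa,P\}$, $\omega=P/a\ge1/c_1$ and $k=\lceil k^\circ\rceil$. Then $2\mu a\le1$. Since $\rho^2\le T$, we have $P\le(\rho^4T)^{1/3}\le T$, and so $\bar k\le\min\{m,T\}$. Next,
\begin{align*}
\frac{k^\circ}{\sqrt{aT}}&=\max\Big\{\sqrt{\frac aT},\ 8\Big(\frac a{(\rho^4T)^{1/3}}\Big)^{3/2},\ \frac{300a}\chi\Big\},\\
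\frac{k^\circ}m&=\max\Big\{\frac am,\ 8\Big(\frac a{\rho\sqrt m}\Big)^2,\ 300\Big(\frac a{(m^2\chi^2/T)^{1/3}}\Big)^{3/2}\Big\}.
\end{align*}
By the definition of $P$, both ratios are at most $300/\sqrt\omega$. As $k\le\max\{1,2k^\circ\}$, we get
\begin{equation}\label{ratio}
\bar k/k\ge\min\{\bar k,\ \sqrt\omega/600\}.
\end{equation}
We have $\kappa,\rho,\chi,m\ge1$, so $aT\ge c_1T^{2/3}\ge16$ for a suitable absolute constant $T_0$. Hence $\bar k\ge4$, and the right side of \eqref{ratio} is at least $4$. Thus $N=\lfloor\log_4(\bar k/k)\rfloor\ge1$, and \eqref{cond} holds.

If $P\le\kappa$, then $aN\ge c_1P\ge c_1\varphi(P)$.

If $P>\kappa$, then $a=c_1\kappa\ge c_1$, and $\bar k\ge\sqrt{aP}=a\sqrt\omega$ because $m,T\ge P\ge a$. By \eqref{ratio},
\[
4^{N+1}>c_1\sqrt\omega\ge c_1\sqrt{P/\kappa}.
\]
Since $N\ge1$, this implies $\ln(1+P/\kappa)\le CN$ with an absolute constant $C$. So $aN\ge c_1\varphi(P)/C$.

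In both cases Lemma~\ref{lem:lower} gives the claim. \qed
\end{proof}

\section*{Appendix D. Proof of Theorem \ref{th:any}.}

\begin{proof}
By scaling, let $B=d_K=1$, so that $\sigma_t\le1$. Choose $p,q\in K$ with $\|q-p\|=1$ and put $d(x)=\la x-p,q-p\ra$. Since $p$ and $q$ realize the diameter, $0\le d\le1$ on $K$. Let
\[
\gamma=\min\big\{1/2,\ (23\sigma\sqrt T)^{-2/3}\big\}.
\]
From $T\ge66$ we get $\gamma T\ge2$. Draw independent $\zeta_t\in\{0,1\}$ with mean $\gamma$ and define the admissible losses
\[
f_t(x)=\frac{d(x)}4+\frac{\zeta_t}{4\gamma}\big(\gamma-d(x)\big)_++\frac{\sigma_t}2\|x-p\|^2 .
\]
Since $\zeta_t$ is independent of $x_t$, every method has $\E f_t(x_t)\ge\gamma/4$.

Put $Z=\sum_t(\gamma-\zeta_t)$. The total loss of the point $p$ is $(\gamma T-Z)/4$, and that of the point $p+\gamma(q-p)$ is $\gamma T/4+\sigma T\gamma^2/2$. The variable $Z$ is centered and has variance at least $\gamma T/2\ge1$. By \eqref{moment}, $\E Z_+=\frac12\E|Z|\ge\frac14\sqrt{\gamma T/2}$. Comparing with the better of the two points, we obtain
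\[
\E\,\Reg_T\ge\frac{\E Z_+}4-\frac{\sigma T\gamma^2}2\ge\frac{\sqrt{\gamma T}}{23}-\frac{\sqrt{\gamma T}}{46}\ge\frac1{140}\min\big\{\sqrt T,\ (T/\sigma)^{1/3}\big\}.
\]
Hence the same bound holds for some fixed realization of the losses. \qed
\end{proof}

\end{document}
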